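\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\renewcommand{\S}{{\mathcal S}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Shortest Paths with Side Constraints:\\ Sharp bounds for the assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how well a stochastic shortest path problem with $k$ linear side constraints can express the $n\times n$ assignment problem. A formulation is a fixed instance, with arbitrary probabilities and cycles, whose feasible fluxes project affinely to fractional matchings. We prove three results. (a) For $k=\lceil n^\gamma\rceil$ with fixed $1/2<\gamma<1$, every formulation with $\exp(n^{o(1)})$ actions has approximation ratio at least $(2-1/\gamma-o(1))\,n/k$. The constant $2-1/\gamma$ is optimal, and it is approached by polynomial size formulations with a single state. (b) With $\exp(n^{o(1)})$ actions, $(1+o(1))\,n/\rho$ side constraints are necessary and sufficient for a fixed integer ratio $\rho$. (c) Up to factors polynomial in $n$, the smallest exact formulation has $2^{\Theta(n-k)}$ actions, and it has $2^{n-k}$ actions if transition cycles are excluded.
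\end{abstract}

\section{Introduction}

A stochastic shortest path problem (SSP) asks for the cheapest way to steer a Markov chain to a target state. Guillot and Stauffer \cite{GS} studied it through its {\em flux polyhedron}, which records the expected number of times each action is played. They stressed that this polyhedron has much more structure than a general linear program. We want to measure how restrictive that structure is.

There is a natural yardstick. Allow linear {\em side constraints} on the flux, as in constrained Markov decision processes. Then every linear program becomes a SSP, with one state and one loop per variable. A formulation with few side constraints is one that Dantzig--Wolfe decomposition splits into a small master problem and a Bellman equation. So how many side constraints does a linear program need, if the SSP may be very large and designed at will? We give sharp answers for the assignment problem.

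More formally, an instance has a finite set $\S$ of states, a source $s\in\S$, a target $0\notin\S$ and a set $\A$ of $m$ actions. Each action $a$ is available in exactly one state $u$, and the 0/1 matrix $J$ records this by $J(a,u)=1$. The action leads to $u'\in\S$ with probability $P(a,u')$, and to the target with the remaining probability. The flux polyhedron is
\[
F:=\{x\in\R^{\A}_+:\ (J-P)^Tx=e_s\}.
\]
Let $K_{n,n}=(V,E)$, where $V$ consists of $n$ {\em rows} and $n$ {\em columns}. For $z\in\R^E$, let $\deg z\in\R^V$ list the sums of $z$ over the edges at each vertex. A {\em fractional matching} is a vector $z\geq0$ with $\deg z\leq\one$.

\begin{definition}\label{def:form}
A {\em formulation} with $k$ side constraints consists of an instance in which every state lies on a walk from the source to the target, a system $Gx=g$ of $k$ equations, and an affine map $\varphi:\R^\A\to\R^E$. We require that $F_G:=\{x\in F:Gx=g\}$ be nonempty and that $\varphi(F_G)$ contain only fractional matchings. The {\em ratio} is the least $\rho\leq\infty$ such that, for all $w\in\R_+^E$ and all matchings $M$,
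\[
\max_{x\in F_G}w^T\varphi(x)\ \geq\ w(M)/\rho .
\]
The formulation is {\em exact} if $\rho=1$.
\end{definition}

All data may be arbitrary real numbers, and the side constraints need not resemble degree constraints. As usual for extended formulations, only the objective depends on $w$.

\subsection*{Literature review}

The classical theory of the SSP is due to Bertsekas and Tsitsiklis \cite{BT}, and we use the polyhedral treatment of \cite{GS}. For side constraints we refer to Altman \cite{Altman} and to Dantzig and Wolfe \cite{DW}. Martin, Rardin and Campbell \cite{MRC} showed how dynamic programs yield extended formulations.

Several lower bounds are known when there is no side constraint. Jerrum and Snir \cite{JS} proved that tropical circuits for the assignment problem have exponential size. Fiorini and Pashkovich \cite{FP} proved that an uncapacitated network needs $\Omega(2^n/\sqrt n)$ arcs to project onto the assignment polytope. Hertrich and Stargalla \cite{HS} recently obtained exponential bounds for exact tropical circuits with scalar multiplication gates. After rescaling, such circuits are acyclic SSP instances. Jukna and Seiwert \cite{JuS} proved lower bounds for approximation by tropical circuits, for instance for hypergraph matchings. A constrained SSP is no longer described by a recursion, so these results do not apply to it. Bounds on extension complexity do not apply either, since the assignment problem is itself a small linear program.

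Our main result is the following lower bound, proved in Section~\ref{sec:lower}.

\begin{theorem}\label{th:lower}
Let $1/2<\gamma\leq1$ and $\eps>0$. There is $\sigma>0$ such that, for all large $n$ and all $k\geq n^\gamma$, every formulation with at most $k$ side constraints and at most $\exp(n^\sigma)$ actions has ratio at least $(2-1/\gamma-\eps)\,n/k$.
\end{theorem}

Section~\ref{sec:upper} shows that even the leading constant is right.

\begin{theorem}\label{th:upper}
(i) For $1\leq k\leq n$, there is a formulation with $k$ side constraints, $n(n+1)$ actions and ratio at most $\lceil n/k\rceil$.

(ii) Let $1/2<\gamma<1$, $\eps>0$ and $k=\lceil n^\gamma\rceil$. For all large $n$, there is a formulation with one state, at most $k$ side constraints, $n^{O_{\gamma,\eps}(1)}$ actions and ratio at most $(2-1/\gamma+\eps)\,n/k$.
\end{theorem}

Thus, in the range of (ii), a Markov decision process of size $\exp(n^{o(1)})$ gains nothing to first order over a single state. For a fixed integer ratio $\rho$ and this size, $(1+o(1))\,n/\rho$ side constraints are necessary and sufficient: use (i), and let $\gamma$ tend to $1$ in Theorem~\ref{th:lower}.

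For exact formulations, Section~\ref{sec:exact} covers every $k<n$. A {\em transition cycle} is a nonzero $x\geq0$ with $(J-P)^Tx=0$. Discounted and finite horizon instances have none.

\begin{theorem}\label{th:exact}
Let $n\geq2$, $0\leq k<n$ and $d=n-k$. An exact formulation with $k$ side constraints and $m$ actions satisfies $m(m+1)\geq\binom{d}{\lfloor d/2\rfloor}$. If it has no transition cycle, then $m\geq\binom{d}{\lfloor d/2\rfloor}$. Conversely, there is an exact formulation with $k$ side constraints, no transition cycle and at most $n(n+1)2^d$ actions.
\end{theorem}

Without transition cycles, the smallest exact formulation therefore has $k+\log_2m=n\pm O(\log n)$. With or without them, polynomial size requires $n-O(\log n)$ side constraints.

\subsection{Notations and definitions}

For a vector $z$ and an index set $I$, we write $z(I)$ for the sum of the entries in $I$ and $z[I]$ for the restriction to $I$. The incidence vector of $I$ is $\one_I$. A set {\em hits} a family if it meets every member. The set of endpoints of $T\subseteq E$ is $V(T)$.

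A {\em stationary policy} picks an action of the current state according to a fixed distribution. It is {\em proper} if the target is reached with probability one from every state. Its {\em flux} is then the point of $F$ that gives the expected number of uses of each action, starting from $s$.

\section{Our framework}\label{sec:frame}

Two conventions of Definition~\ref{def:form} cost little. An inequality becomes an equation if its slack is modeled by a loop at the source. The condition on walks can be enforced by adding an action from the source to each state and from each state to the target, with one more side constraint setting their total flux to zero.

We use one result of Guillot and Stauffer.

\begin{proposition}[{\cite[Sections 3 and 4.1]{GS}}]\label{prop:GS}
Suppose that every state has a walk to the target, and that $c\in\R^\A$ satisfies $c^Tx\geq0$ for all transition cycles $x$. Then some $y\in\R^\S$ satisfies $(J-P)y\leq c$, with equality on the actions of a proper deterministic stationary policy.
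\end{proposition}

Each coordinate of $\varphi$ is nonnegative on $F_G$. By Farkas' lemma, it agrees on $F_G$ with an affine function whose coefficients are nonnegative (compare \cite[Lemma~2]{FP}). We may therefore assume throughout that
\begin{equation}\label{eq:nonneg}
\varphi(x)=z^0+R^Tx\qquad\text{with } z^0\geq0 \text{ and } R\geq0 .
\end{equation}
We write $R_a\in\R^E_+$ for the row of $R$ indexed by the action $a$.

\begin{lemma}\label{lem:mult}
There are a subspace $L\subseteq\R^V$ of dimension at most $k+1$ and an affine map $b:\R^\A\to L$ such that $0\leq\deg\varphi(x)\leq b(x)$ on $F$ and $b(x)=\one$ on $F_G$.
\end{lemma}
\begin{proof}
For $i\in V$, the maximum of $(\deg\varphi(x))_i$ over $F_G$ is at most $1$. By duality, some $\lambda_i\in\R^k$ satisfies $(\deg\varphi(x))_i\leq1+\lambda_i^T(Gx-g)$ on $F$. Let $b(x)_i$ be the right hand side. \qed
\end{proof}

\begin{lemma}\label{lem:dense}
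The fluxes of proper stationary policies are dense in $F$.
\end{lemma}
\begin{proof}
By the condition on walks, a stationary policy with full support is proper and has a positive flux. So the positive points of $F$ are dense in $F$. Given such a point $x$, play the actions of each state with probabilities proportional to $x$. This policy is proper, so its transition matrix $Q$ has spectral radius less than $1$. The state totals of $x$, and those of the flux of the policy, both solve $X=e_s+Q^TX$. They are therefore equal, and $x$ is the flux. \qed
\end{proof}

\section{Existence of a hard matching}\label{sec:lower}

In this section we derive Theorem~\ref{th:lower} from the following statement.

\begin{theorem}\label{th:hard}
Let $1/2<\gamma\leq1$, $0<\kappa<2-1/\gamma$ and $0<\eps\leq1$, and put $\sigma:=(2\gamma-1-\kappa\gamma)/6$. Let $n$ be large and $k\geq n^\gamma$. For every formulation with at most $k$ side constraints and at most $\exp(n^\sigma)$ actions, there is a perfect matching $M$ such that
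\[
\varphi(x)(M)\ \leq\ \frac{(1+5\eps)(k+1)}{\kappa}+\lceil n^\sigma\rceil\qquad\text{for all }x\in F_G .
\]
\end{theorem}

Since $\sigma\leq1/6$, the last term is $o(k)$. Theorem~\ref{th:lower} follows by taking $w=\one_M$, with $\kappa$ close to $2-1/\gamma$ and $\eps$ small.

The proof relaxes the side constraints with a single choice of multipliers. It then studies the resulting Bellman equation on the objectives $(\deg z)(K)$, for $K\subseteq V$. We need three lemmas. The first one provides the multipliers. Its point is that $p$ is fixed before the family is known, and that $p(V)$ is essentially the dimension. The proof is in Appendix~\ref{app:price}.

\begin{lemma}\label{lem:price}
Let $|V|\geq6$ and $0<\eps\leq1$, and let $L\neq\{0\}$ be a subspace of $\R^V$ of dimension at most $d$. There is $p\in\R^V_+$ with $p(V)\leq(1+5\eps)d$ that has the following property. Suppose that $\Lambda\geq1$ and
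\[
2^{13}\,\eps^{-5}\,\frac{|V|}{d}\,\ln^4|V|\,\ln(4\Lambda)\ \leq\ \ell\ \leq\ |V| .
\]
Then every family of at most $\Lambda$ subsets of $V$ of size $\ell$ is hit by a set $C\subseteq V$ such that $b(C)\leq p^Tb$ for all nonnegative $b\in L$.
\end{lemma}

For the rest of the section we set
\[
t:=\lceil n^\sigma\rceil,\qquad \ell:=\lfloor n^{1-\gamma+2\sigma}\rfloor\leq n .
\]
For a nondecreasing function $h:2^V\to\R$, let $U_h(K):=\{i:h(K\cup\{i\})>h(K)\}$. We call $h$ {\em closed} if $|U_h(K)|<\ell$ whenever $|K|<2t$. The next lemma adapts the closure operation of Razborov's approximation method \cite{Raz,AB}.

\begin{lemma}\label{lem:closure}
To each nondecreasing $f:2^V\to\R$ one can associate a closed function $\hat f\geq f$ such that:
\begin{itemize}
\item[(a)] if $f\leq f'+\theta$ for a constant $\theta$, then $\hat f\leq\hat f'+\theta$;
\item[(b)] there is a family of at most $|V|^{2t}$ sets of size $\ell$ such that $\hat f(C)=f(C)$ for every set $C$ that hits it.
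\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal U\subseteq2^V$ be an up-set, that is, a family stable under taking supersets. Say that $K\notin\mathcal U$ is {\em forced} if $|K|<2t$ and at least $\ell$ vertices $i$ satisfy $K\cup\{i\}\in\mathcal U$. Up-sets without forced sets are stable under intersection. Let $\mathcal U_\theta$ be the smallest one that contains $\{K:f(K)\geq\theta\}$, and put $\hat f(K):=\max\{\theta:K\in\mathcal U_\theta\}$. Then $\hat f$ is nondecreasing, $\hat f\geq f$, and (a) holds. If $|K|<2t$ and $|U_{\hat f}(K)|\geq\ell$, then $K$ is forced for $\mathcal U_\theta$, where $\theta$ is the least value of $\hat f(K\cup\{i\})$ over $i\in U_{\hat f}(K)$. This is impossible, so $\hat f$ is closed.

For (b), start with $\mathcal U=\emptyset$ and scan the values $\theta$ of $f$ in decreasing order. First add to $\mathcal U$ all sets $K$ with $f(K)\geq\theta$. Then, while some $K$ is forced, record a set of $\ell$ vertices witnessing this, and add $K$ and its supersets. The stage ends with $\mathcal U=\mathcal U_\theta$. Each $K$ is treated at most once overall, so at most $|V|^{2t}$ sets are recorded.

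Let $C$ hit the recorded sets. When a set $K\subseteq C$ is treated, $C$ contains $K\cup\{i\}$ for some witness $i$, so $C$ is already in $\mathcal U$. Hence $C$ enters $\mathcal U$ only at the stage $\theta=f(C)$. \qed
\end{proof}

A perfect matching $M$ {\em escapes} $h$ if there are no $T\subseteq M$ and $K\subseteq V(T)$ with
\begin{equation}\label{eq:trap}
t<|T|\leq2t,\qquad |K|<\kappa|T|,\qquad V(T)\subseteq K\cup U_h(K).
\end{equation}
Given $M$, we say that $h$ {\em carries} a pair $(\theta,z)\in\R\times\R_+^M$ if there is $y$ with $0\leq y\leq z$, with at most $t$ nonzero entries, and such that
\begin{equation}\label{eq:carry}
h(K)\ \geq\ \theta+\kappa\,(z-y)(M)+(\deg y)(K)\qquad\text{for all }K\subseteq V.
\end{equation}
So all of $z$, except on $t$ edges, is credited at rate $\kappa$ even to the empty set. To keep the support of $y$ small, we decrease its entries uniformly, as in the algorithm of Misra and Gries \cite{MG}.

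\begin{lemma}\label{lem:carry}
Let $h_1$ carry $(\theta_1,z_1)$, let $h_2$ carry $(\theta_2,z_2)$, and let $\alpha_1,\alpha_2\geq0$. If $h\geq\alpha_1h_1+\alpha_2h_2$ is nondecreasing and $M$ escapes $h$, then $h$ carries $\alpha_1(\theta_1,z_1)+\alpha_2(\theta_2,z_2)$.
\end{lemma}
\begin{proof}
Combining the two inequalities gives \eqref{eq:carry} with a vector $y$ whose support $T$ has at most $2t$ edges. Suppose that $|T|>t$, and let $\lambda$ be the least positive entry of $y$. We show that \eqref{eq:carry} also holds for $y-\lambda\one_T$. Repeating this step proves the lemma.

By monotonicity it is enough to consider $K\subseteq V(T)$. The right hand side of \eqref{eq:carry} changes by $\lambda(\kappa|T|-|K|)$, so we may assume that $|K|<\kappa|T|$. Since $M$ escapes $h$, some vertex of $V(T)\setminus K$ can be added to $K$ without changing $h$. Continuing, we reach $K'\subseteq V(T)$ with $K'\supseteq K$, $|K'|\geq\kappa|T|$ and $h(K')=h(K)$. Now
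\[
(\deg y)(K')\ \geq\ (\deg y)(K)+\lambda(\kappa|T|-|K|),
\]
so the old inequality for $K'$ implies the new one for $K$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:hard}]
By adding a new source with a single action, we may assume that $z^0=0$ in \eqref{eq:nonneg}. Now $m\leq\exp(n^\sigma)+1$.

\smallskip\noindent{\em Step 1: relaxing the side constraints.}
Take $L$ and $b$ from Lemma~\ref{lem:mult}, and $p$ from Lemma~\ref{lem:price} with $d=k+1$. The affine function $\pi(x):=p^Tb(x)$ is nonnegative on $F$ and equals $p(V)$ on $F_G$. Its linear part is thus nonnegative on transition cycles. Passing to reduced costs with Proposition~\ref{prop:GS}, we can write
\[
\pi(x)=\pi_0+c^Tx\qquad\text{for }x\in F,
\]
where $c\geq0$ vanishes on the actions of a proper deterministic stationary policy $\Pi_0$.

\smallskip\noindent{\em Step 2: a closed Bellman equation.}
Fix $0<\beta<1$. For functions $h_u:2^V\to\R$, $u\in\S$, consider the expressions
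\begin{equation}\label{eq:bellman}
\max_{a:\,J(a,u)=1}\Big(-c(a)+\sum_{e\in E}R_a(e)\,|e\cap K|+\beta\sum_{u'\in\S}P(a,u')\,h_{u'}(K)\Big),\qquad u\in\S .
\end{equation}
Write them as an acyclic circuit. Its inputs are constants, the functions $K\mapsto|e\cap K|$ and the functions $h_{u'}$. Each gate takes the maximum, or a nonnegative linear combination, of two functions. For large $n$, there are at most $m(n^2+m+1)\leq e^{3t}$ gates.

Modify every gate so that it outputs $\hat f$ instead of its result $f$. The modified circuit maps tuples $(h_u)$ of nonnegative nondecreasing functions to such tuples, because every state has an action with $c(a)=0$. By Lemma~\ref{lem:closure}(a), it is a $\beta$-contraction for the supremum norm. From now on $(h_u)$ is its fixed point. Every gate then holds a specific closed function, and the output gate of $u$ holds $h_u$.

\smallskip\noindent{\em Step 3: $h_s(\emptyset)\leq\pi_0$.}
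Collect the families of Lemma~\ref{lem:closure}(b) over all gates. This gives at most $\Lambda=e^{3t}(2n)^{2t}$ sets. Lemma~\ref{lem:price} requires $\ell$ to exceed a quantity of order at most $n^{1-\gamma+\sigma}\ln^5n$, which holds for large $n$. Let $C$ be the hitting set it provides. For all $x\in F$ we have $(\deg\varphi(x))(C)\leq b(x)(C)\leq\pi(x)$. With the rewards $r(a):=(\deg R_a)(C)-c(a)$, this says that $r^Tx\leq\pi_0$ on $F$.

By duality there is $f\in\R^\S$ with $(J-P)f\geq r$ and $f_s\leq\pi_0$. Since $r\geq0$ on the actions of the proper policy $\Pi_0$, we have $f\geq0$. Hence $Jf\geq r+\beta Pf$, and $f$ dominates the solution of the $\beta$-discounted Bellman equation with rewards $r$. No closure changes a value at $C$, so this solution is $(h_u(C))_{u\in\S}$. Therefore $h_s(\emptyset)\leq h_s(C)\leq\pi_0$.

\smallskip\noindent{\em Step 4: some $M$ escapes the functions at all gates.}
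Choose a perfect matching $M$ uniformly at random. Fix a gate, and fix $\tau=|T|$ and $j=|K|<\kappa\tau$ in \eqref{eq:trap}. There are at most $(2n)^j$ choices for $K$, then at most $\ell^{2\tau-j}$ for $V(T)$, and then at most $(2t)^\tau$ for $T$. Each $T$ lies in $M$ with probability at most $(2/n)^\tau$. The product of these bounds is at most
\[
\big(8t\,n^{\kappa-1}\ell^{2-\kappa}\big)^\tau\ \leq\ \big(16\,n^{1-2\gamma+\kappa\gamma+5\sigma}\big)^\tau\ =\ (16\,n^{-\sigma})^\tau .
\]
For large $n$, the probability of failure is thus at most $e^{3t}\cdot2t^2\cdot(16n^{-\sigma})^t<1$. There are finitely many perfect matchings, so one matching $M$ works for a sequence of values of $\beta$ tending to $1$. Note that $\pi_0$ and $c$ do not depend on $\beta$.

\smallskip\noindent{\em Step 5: $M$ is hard.}
Let $\Pi$ be a proper stationary policy. Let $x^{u,j}$ be the $\beta$-discounted expected number of uses of each action during the first $j$ steps of $\Pi$ from $u$. We claim that $h_u$ carries $\big(-c^Tx^{u,j},\,(R^Tx^{u,j})[M]\big)$.

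For $j=0$ this holds because $h_u\geq0$. For the induction step we go through the circuit. A constant $\theta$ carries $(\theta,0)$. The input $|e\cap K|$ carries $(0,\one_{\{e\}})$ if $e\in M$, and $(0,0)$ otherwise. Lemma~\ref{lem:carry} applies at every gate. At a maximum gate it applies with any convex combination, so we can reproduce the action probabilities of $\Pi$. The claim follows from
\[
x^{u,j+1}=\sum_a\Pi(u,a)\Big(\one_{\{a\}}+\beta\sum_{u'}P(a,u')\,x^{u',j}\Big).
\]

Let $\psi(x)$ be the sum of all but the $t$ largest entries of $(R^Tx)[M]$. Step 3 and \eqref{eq:carry} with $K=\emptyset$ give $\kappa\,\psi(x^{s,j})\leq\pi_0+c^Tx^{s,j}$. Let $j\to\infty$ and then $\beta\to1$. Since $\psi$ is continuous, we get $\kappa\,\psi(x)\leq\pi(x)$ for the flux $x$ of $\Pi$. By Lemma~\ref{lem:dense}, this holds on all of $F$. For $x\in F_G$, the entries of $\varphi(x)$ are at most $1$ and $\pi(x)=p(V)$. Hence $\kappa\,(\varphi(x)(M)-t)\leq(1+5\eps)(k+1)$. \qed
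\end{proof}

\section{Formulations that meet the bound}\label{sec:upper}

\subsection{Grouping the columns}

We first prove Theorem~\ref{th:upper}(i). Take one state per row. In each state, $n$ actions choose a column and one action chooses none. All of them lead to the next row, or to the target after the last row. Let $\varphi(x)_{ij}$ be the flux of the action that chooses column $j$ in row $i$.

Put $\rho:=\lceil n/k\rceil$ and split the columns into $k$ groups of size at most $\rho$. For each group $H$, impose $(\deg\varphi(x))(H)=|H|/\rho$. Every feasible image is a fractional matching, and $\one_M/\rho$ is feasible for every perfect matching $M$. The ratio is thus at most $\rho$.

\subsection{Packing small matchings}

To do better than $n/k$, we let several edges share one unit of the capacity of a group. This relies on small dense subgraphs. For $\alpha=\alpha'$, the next lemma follows from a theorem of Janzer, Sudakov and Tomon \cite{JST}. We prove the two-sided version in Appendix~\ref{app:sub}.

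\begin{lemma}\label{lem:sub}
Let $\alpha,\alpha'\geq0$ and $0<\theta<1$ satisfy $(\alpha+\alpha')(1-\theta)<2$. There is $t$ such that the following holds for all large $k$. Every nonempty simple bipartite graph with at most $k$ vertices and minimum degree at least $k^\theta$ has a set of $e\leq t$ edges that touches $v$ left vertices and $v'$ right vertices, with $e>\alpha v+\alpha'v'$.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:upper}(ii)]
Fix $\kappa$ with $2-1/\gamma<\kappa<1$. It is enough to reach the ratio $(\kappa+o(1))\,n/k$. Choose $\theta$ with $1-\kappa<\theta<1/\gamma-1$. Choose $\eta>0$ so small that $D:=2(1+\eta)/\kappa+2\eta$ satisfies $D(1-\theta)<2$. A {\em type} is a pair $(\alpha,\alpha')$ of nonnegative multiples of $\eta$ with $\alpha+\alpha'\leq D$. Let $t\geq4/\kappa$ be an integer that is valid in Lemma~\ref{lem:sub} for all types.

Split the rows into $\lfloor k/2\rfloor$ groups of size at most $\Delta:=\lceil n/\lfloor k/2\rfloor\rceil$, and likewise the columns. Then $\Delta=(2+o(1))\,n/k$ and $k^\theta=o(\Delta)$. The instance has one state, one action to the target, and one loop for each nonempty matching $T$ with $|T|\leq t$. Put $\varphi(x):=\sum_Tx(T)\one_T$. For each group, we require that the matchings touching it have total flux at most $1$, using a further loop as slack. All feasible images are fractional matchings.

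Fix $w\geq0$. By duality, the optimal value of the formulation is $\|p\|_1$ for a vector $p\geq0$ on the groups such that
\begin{equation}\label{eq:dual}
w(T)\ \leq\ \sum_{u\text{ touched by }T}p_u\qquad\text{for all matchings }T\text{ with }|T|\leq t .
\end{equation}
View a matching $M$ as a bipartite multigraph on the groups, with degrees at most $\Delta$. Call an edge $e=uv$ of $M$ {\em heavy} if $w_e>\kappa(p_u+p_v)/2$. The other edges weigh at most $\kappa\Delta\|p\|_1/2$ in total. It remains to show that the heavy edges weigh $O(k^\theta)\|p\|_1$.

First charge to $u$ each heavy edge $e=uv$ with $p_v\leq w_e/2$. By \eqref{eq:dual}, any set of at most $t$ edges charged to $u$ weighs at most $2p_u$. Each of them weighs more than $\kappa p_u/2$, so fewer than $t$ edges are charged to $u$. The charged edges thus weigh at most $2\|p\|_1$ in total.

Now let $e=uv$ be any other heavy edge, with $u$ a group of rows. Round $w_e$ down to an integer power $\omega$ of $1+\eta$, and note that $p_u,p_v>\omega/2$. Round $p_u/\omega$ and $p_v/\omega$ up to multiples $\alpha$ and $\alpha'$ of $\eta$. Then $(\alpha,\alpha')$ is a type. Sort these edges into classes according to $(\omega,\alpha,\alpha')$.

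Within a class, a set of edges as in Lemma~\ref{lem:sub} would violate \eqref{eq:dual}. So the underlying simple graph of a class has no subgraph of minimum degree at least $k^\theta$, and it has at most $k^\theta$ times as many edges as vertices. By \eqref{eq:dual} again, fewer than $2/\kappa$ heavy edges join the same two groups. The number of types is constant, so all classes together weigh at most
\[
O(k^\theta)\sum_\omega\omega\,\big|\{u:p_u>\omega/2\}\big|\ =\ O(k^\theta)\sum_u\ \sum_{\omega<2p_u}\omega\ =\ O(k^\theta)\,\|p\|_1 .
\]
Hence $w(M)\leq(\kappa+o(1))\,(n/k)\,\|p\|_1$. \qed
\end{proof}

\section{Exact formulations}\label{sec:exact}

We now prove Theorem~\ref{th:exact}. We first neutralize the $k$ side constraints by fixing $k$ edges. We then attach a degree vector to each state and count the compatible matchings, as is done for networks in \cite{FP}. The argument of \cite{FP} follows a path to its midpoint. With chance and cycles there is no such path, and we use majority values instead.

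\begin{proof}[of Theorem~\ref{th:exact}]
For the upper bound, scan the rows as in Section~\ref{sec:upper}. Let the state also record which of the first $d$ columns have been chosen, and forbid choosing them again. Keep only the reachable states. Impose degree $1$ at the other $k$ columns by side constraints.

For the lower bound, fix for each perfect matching $M$ a point $x^M\in F_G$ with $\varphi(x^M)=\one_M$. It exists by exactness, applied to $w=\one_M$. By \eqref{eq:nonneg}, $z^0$ is supported in every $M$, so $z^0=0$. Similarly, $R_a$ is supported in $M$ whenever $x^M(a)>0$.

\smallskip\noindent{\em Step 1: fixing $k$ edges.}
Let $\bar x$ be the average of the points $x^M$. Let $X$ be the space of signed vectors $x$ with $(J-P)^Tx=0$ whose support lies in that of $\bar x$. If $x\in X$ and $Gx=0$, then $\bar x\pm\delta x\in F_G$ for small $\delta>0$. Since $\deg\varphi(\bar x)=\one$, this forces $\deg(R^Tx)=0$. So $L:=\{\deg(R^Tx):x\in X\}$ has dimension at most $k$.

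We build a matching $M_0$ of $k$ edges one edge at a time. Consider the subspace of the vectors $b\in L$ with $b_i=b_j$ for all edges $ij$ chosen so far. If one of them is not constant on the unmatched vertices, add an edge $ij$ between unmatched vertices with $b_i\neq b_j$. This lowers the dimension. Otherwise add any edge between unmatched vertices. In the end, every vector of the subspace is constant on $U:=V\setminus V(M_0)$, which has $d$ rows and $d$ columns.

Let $\mathcal M$ be the set of the $d!$ perfect matchings containing $M_0$. Let $\A'$ be the union of the supports of the points $x^M$, $M\in\mathcal M$. If $x\in X$ is supported in $\A'$, then $\deg(R^Tx)$ takes equal values at the two ends of each edge of $M_0$. It is therefore constant on $U$. So on $\R^{\A'}$, the linear map $x\mapsto\deg(R^Tx)[U]$, taken modulo $\R\one$, factors through $(J-P)^T$. In other words, there are vectors $B_u\in\R^U$, $u\in\S$, such that each action $a\in\A'$ available in $u$ satisfies
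\begin{equation}\label{eq:pot}
B_u-\sum_{u'}P(a,u')B_{u'}-(\deg R_a)[U]\ \in\ \R\one .
\end{equation}
Put $B_0:=0$ for the target.

\smallskip\noindent{\em Step 2: labels.}
Fix $M\in\mathcal M$. Call an action {\em used} if $x^M$ is positive on it, and call its state used too. Playing actions proportionally to $x^M$ defines a Markov chain on the used states and the target. Sum the flux equations over a recurrent class other than the target. This shows that the class receives no flux from outside, and that $x^M$ restricted to its actions is a transition cycle. From every used state outside these classes, the target is thus reached with probability one.

For a used state $u$, let $o(u)$ be a fixed state of its recurrent class, or the target if $u$ is transient. Put $D_u:=B_u-B_{o(u)}$. For used actions, \eqref{eq:pot} remains true with $D$ in place of $B$. For $ij\in M\setminus M_0$, it shows that $u\mapsto D_u(i)-D_u(j)$ is harmonic for the chain. This function vanishes at the target and at one state of each recurrent class, so it is zero.

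Given a used action $a$, available in $u$, label each vertex $i\in U$ by the tuple
\[
\Big((\deg R_a)_i,\ D_u(i),\ \big(D_{u'}(i)\big)_{u':\,P(a,u')>0}\Big).
\]
The labels depend only on the pair $(a,o(u))$, and $M$ matches vertices of $U$ with equal labels. Call this pair a {\em witness} for $M$ if either $\deg R_a$ is positive on more than $d/2$ rows of $U$, or no label is shared by more than $d/2$ rows of $U$.

A given pair is a witness for at most $\lfloor d/2\rfloor!\,\lceil d/2\rceil!$ members of $\mathcal M$. In the first case, more than $d/2$ edges inside $U$ are prescribed. In the second case, the count is at most a product of factorials of integers that are at most $d/2$ and sum to $d$.

\smallskip\noindent{\em Step 3: every $M\in\mathcal M$ has a witness.}
Suppose not. Then each used action has a label shared by more than $d/2$ rows, and $\deg R_a$ is zero on these rows. In particular each $D_u$ takes a single value $\mu_u$ on more than $d/2$ rows. Put $D'_u:=D_u-\mu_u\one$. For a used action $a$ available in $u$, the vector
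\[
D'_u-\sum_{u'}P(a,u')D'_{u'}-(\deg R_a)[U]
\]
is constant and vanishes on the rows with the majority label. So it is zero. Multiply by $x^M(a)$ and sum over $a$. The flux equations give $D'_s=(\deg\one_M)[U]=\one$. But $D'_s$ vanishes on more than $d/2$ rows, a contradiction.

There are thus at least $\binom{d}{\lfloor d/2\rfloor}$ distinct witnesses. There are at most $m(m+1)$ possible pairs. Without transition cycles $o(u)$ is always the target, and there are at most $m$. \qed
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:price}}\label{app:price}

We use a regularized form of the optimal design of Kiefer and Wolfowitz \cite{KW}, followed by random sampling, in the spirit of $\ell_1$ row sampling \cite{CP}. To keep the leading constant equal to one, we reject the samples that interfere with earlier ones. Put
\[
\eta:=\frac{\eps d}{|V|},\qquad\delta:=\frac{\eps}{4\ln|V|},\qquad q:=\Big\lfloor\frac{\eta\delta^4|V|}{8}\Big\rfloor .
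\]
The hypothesis on $\ell$ says that $\eta\delta^4\ell\geq32\ln(4\Lambda)$. As $\ell\leq|V|$, it implies $q\geq\eta\delta^4|V|/16$.

\smallskip\noindent{\em The vector $p$.}
Write $L=\{(\langle u,v_i\rangle)_{i\in V}:u\in\R^{\dim L}\}$, where the vectors $v_i$ span $\R^{\dim L}$. Choose $\mu\geq\eta\one$ with $\mu(V)=(1+\eps)d$ that maximizes $\det\sum_i\mu_iv_iv_i^T$. After a change of basis, $\sum_i\mu_iv_iv_i^T=I$. The partial derivatives of $\log\det$ at $\mu$ are then the numbers $\|v_i\|^2$. By optimality, $\mu_i>\eta$ only if $\|v_i\|$ is maximum. Taking traces,
\[
d\ \geq\ \sum_i(\mu_i-\eta)\|v_i\|^2\ =\ d\,\max_i\|v_i\|^2 .
\]
Therefore, for all $i$ and $u$,
\begin{equation}\label{eq:design}
\|v_i\|\leq1,\qquad\sum_j\mu_j\langle u,v_j\rangle^2=\|u\|^2,\qquad\sum_j\langle u,v_j\rangle^2\leq\|u\|^2/\eta .
\end{equation}
We take $p:=(1+2\eps)\mu$, so that $p(V)\leq(1+5\eps)d$. Let $N_i:=\{j:|\langle v_i,v_j\rangle|>\delta\}$. By \eqref{eq:design}, $\mu(N_i)\leq1/\delta^2$ and $|N_i|\leq1/(\eta\delta^2)$.

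\smallskip\noindent{\em The set $C$.}
Draw $i_1,\dots,i_q$ independently and uniformly from $V$. Put
\[
Z_\tau:=\bigcup_{\tau'<\tau}N_{i_{\tau'}},\qquad W_\tau:=\sum_{j\in Z_\tau}\mu_jv_jv_j^T\preceq I,\qquad A_\tau:=\{i:v_i^TW_\tau v_i\leq\delta^2\}.
\]
Accept $i_\tau$ if $i_\tau\in A_\tau$, and let $C$ be the set of accepted vertices. Let $\xi_\tau:=v_{i_\tau}$ if $i_\tau$ is accepted, and $\xi_\tau:=0$ otherwise. We write $\E_\tau$ for the expectation given $i_1,\dots,i_{\tau-1}$.

\smallskip\noindent{\em $C$ hits the family.}
Let $S$ be a member of the family, and put $\psi_j:=\sum_{i\in S}\langle v_i,v_j\rangle^2$. By \eqref{eq:design}, $\psi_j\leq1/\eta$ and $\sum_j\mu_j\psi_j\leq\ell$. So the independent variables
\[
H_\tau:=\eta\delta^2\sum_{j\in N_{i_\tau}}\mu_j\psi_j
\]
lie in $[0,1]$. Their mean is at most $\ell/|V|$, because $j\in N_{i_\tau}$ has probability $|N_j|/|V|$. Hence $\E\exp(\sum_\tau H_\tau)\leq\exp(2q\ell/|V|)\leq\exp(\eta\delta^4\ell/4)$.

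For each $\tau$ we have $\sum_{i\in S}v_i^TW_\tau v_i=\sum_{j\in Z_\tau}\mu_j\psi_j\leq\sum_{\tau'}H_{\tau'}/(\eta\delta^2)$. If more than half of $S$ lies outside some $A_\tau$, then $\sum_{\tau'}H_{\tau'}>\eta\delta^4\ell/2$. This has probability at most $\exp(-\eta\delta^4\ell/4)$. The probability that every $A_\tau$ contains at least half of $S$, and yet $C$ misses $S$, is at most $(1-\ell/(2|V|))^q\leq\exp(-\eta\delta^4\ell/32)$. So $C$ misses $S$ with probability at most $1/(2\Lambda)$, and it hits the family with probability at least $1/2$.

\smallskip\noindent{\em $C$ is paid for by $p$.}
Let $g_{\tau,j}:=W_\tau v_j$ if $j\in Z_\tau$, and $g_{\tau,j}:=v_j+W_\tau v_j$ otherwise. Then $\|g_{\tau,j}\|\leq2$, and every vector $\xi$ satisfies
\[
\xi=(I-W_\tau)\xi+W_\tau\xi=\sum_j\mu_j\langle g_{\tau,j},\xi\rangle\,v_j .
\]
Put $X_{\tau,j}:=\langle g_{\tau,j},\xi_\tau\rangle$ and $Y_j:=\sum_\tau(X_{\tau,j}-\E_\tau X_{\tau,j})$. Applying the identity to $\xi_\tau-\E_\tau\xi_\tau$ and summing gives
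\[
\sum_\tau\xi_\tau=\frac1{|V|}\sum_\tau\sum_{i\in A_\tau}v_i+\sum_j\mu_jY_j\,v_j .
\]
Let $b=(\langle u,v_i\rangle)_i$ be nonnegative, and take the inner product with $u$. Since $q/|V|\leq\eps\eta\leq\eps\mu_j$, we get $b(C)\leq\sum_j\mu_j(\eps+Y_j)\,b_j$. It is therefore enough that $Y_j\leq1+\eps$ for all $j$.

Fix $j$ and drop it from the notation. If $i_\tau$ is accepted, the Cauchy--Schwarz inequality gives $|\langle W_\tau v_j,v_{i_\tau}\rangle|\leq\delta$. So $X_\tau\leq2\delta$ unless $j\in N_{i_\tau}\setminus Z_\tau$. This exception occurs for at most one $\tau$, and then $X_\tau\leq1+\delta$. With $X'_\tau:=\min(X_\tau,2\delta)$, we thus have
\[
Y_j\ \leq\ 1+\sum_\tau(X'_\tau-\E_\tau X_\tau).
\]
By \eqref{eq:design}, $\E_\tau(X'_\tau)^2\leq\E_\tau X_\tau^2\leq4/(\eta|V|)$. Since $e^y\leq1+y+y^2$ for $y\leq1$,
\[
\E_\tau\exp\Big(\frac{X'_\tau-\E_\tau X_\tau}{2\delta}\Big)\ \leq\ \exp\Big(\frac1{\delta^2\eta|V|}\Big).
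\]
Hence $\E\exp((Y_j-1)/(2\delta))\leq e$, and $Y_j>1+\eps$ has probability at most $e^{1-\eps/(2\delta)}=e/|V|^2$. The probability that this happens for some $j$ is at most $e/|V|<1/2$. So some outcome has both required properties. \qed

\subsection{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

If $\alpha'<1$, a large star centered at a left vertex will do, and the case $\alpha<1$ is symmetric. Assume now that $\alpha,\alpha'\geq1$, and put $D:=(\alpha+\alpha')/2$. We glue copies of a balanced tree along their leaves, a device due to Bukh and Conlon \cite{BC}.

Take a path $u_0,\dots,u_{a+1}$ that alternates between the two sides, with $a$ even. Call $u_1,\dots,u_a$ the inner vertices. Let $\alpha_i\in\{\alpha,\alpha'\}$ be the coefficient of the side of $u_i$, and let $s_i:=\sum_{1\leq j\leq i}(\alpha_j-1)$. Attach $\lfloor s_i\rfloor-\lfloor s_{i-1}\rfloor$ new leaves to each inner vertex $u_i$. The tree has $b=2+\lfloor a(D-1)\rfloor$ leaves and $a+b-1$ edges.

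A nonempty interval $I$ of inner vertices touches $|I|+1$ edges of the path and more than $\sum_{i\in I}(\alpha_i-1)-1$ other edges. Splitting into maximal intervals, we see that every nonempty set $U$ of inner vertices touches more than $\alpha(U):=\sum_{u_i\in U}\alpha_i$ edges.

Since $D(1-\theta)<1$, we can fix $a$ so large that $\theta(a+b-1)>b$. For large $k$, the graph contains at least $(k^\theta/2)^{a+b-1}$ injective embeddings of the tree that respect the sides. The leaves can be placed in at most $k^b$ ways. So some placement of the leaves is shared by a number of embeddings that tends to infinity with $k$.

Fix an integer $r\geq2$. Each vertex set is the image of a bounded number of embeddings. By the sunflower lemma \cite{ER}, a large enough family of sets of a given size contains any prescribed number of sets whose pairwise intersections all equal one kernel. Apply this to the images, and then apply the pigeonhole principle to the preimages of the kernel vertices. For large $k$, we obtain $r$ embeddings that agree outside a nonempty set $U$ of inner vertices and that map $U$ to pairwise disjoint sets.

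If $U$ touches $e_U$ edges of the tree, the union of these $r$ copies has
\[
e\geq r\,e_U\qquad\text{and}\qquad\alpha v+\alpha'v'\leq r\,\alpha(U)+2D(a+b).
\]
There are finitely many sets $U$, and each has $e_U>\alpha(U)$. So we can choose $r$ in advance such that $e>\alpha v+\alpha'v'$ in all cases. The lemma holds with $t=r(a+b-1)$. \qed

\end{document}
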